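\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Short Regret Analysis of GLR-klUCB\\ for Piecewise-Stationary Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of Besson, Kaufmann, Maillard and Seznec for GLR-klUCB with global restarts. The algorithm, its threshold, the assumption and the bound are unchanged. The original proof imports two deviation inequalities of iterated-logarithm precision, one obtained from a hierarchical mixture and one from peeling. We show that the closed-form Krichevsky--Trofimov mixture can replace both, although it loses a factor $\sqrt n$. One two-sample inequality then controls both false alarms and detection delays, and the restart times are located by a deterministic induction. The proof also validates a smaller, explicit threshold for the Bernoulli GLR test.
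\end{abstract}

\noindent\textbf{Keywords:} Multi-Armed Bandits; Change Point Detection; Method of Mixtures.

\section{Introduction}

In a piecewise-stationary bandit problem, a learner chooses one of $A$ arms in each of $T$ rounds, and the reward distributions change at $\Upsilon_T$ unknown times. A natural strategy is to run a stationary bandit algorithm and restart it whenever a test reports a change. GLR-klUCB \citep{BKMS} does so with the kl-UCB index and the Bernoulli Generalized Likelihood Ratio (GLR) test. The main theorem of that paper bounds its regret under global restarts when the changes are well separated. The bound has the kl-UCB constant on every stationary segment, and the algorithm can be tuned without knowing $\Upsilon_T$.

The original proof has three separate probabilistic parts. False alarms are controlled by adapting the hierarchical mixtures of \citet{KK}, followed by an optimization over two parameters. The cost of kl-UCB is taken from \citet{Cappe}, whose analysis includes a peeling argument. The detection delay needs a further concentration inequality. All three are applied conditionally on random restart times.

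Our contribution is a proof that imports none of these results. It rests on three observations.
\begin{enumerate}
\item \emph{A crude maximal inequality is enough.} One Beta integral gives a time-uniform bound that loses a factor $\sqrt n$ (Lemma~\ref{lem:KT}). For the test, the exponent $3/2$ in the threshold pays for this loss. For kl-UCB, the loss becomes a term $1/\eps$, which is balanced against $\eps\ln T$ and gives exactly the $\sqrt{\ln T}$ remainder in the theorem.
\item \emph{The delay needs no inequality of its own.} The inequality that excludes false alarms (Lemma~\ref{lem:two}) also holds across a change. Adding it to the statement that the test has not fired gives the delay bound in one display.
\item \emph{No conditioning is needed.} If each episode reads fresh stacks of rewards, the good event can be defined on the stacks alone, before the algorithm is run.
\end{enumerate}

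\paragraph{Outline} Section~\ref{sec:setup} gives the model and discusses earlier work. Sections~\ref{sec:test} and~\ref{sec:algo} describe the test and the algorithm. Section~\ref{sec:regret} states the theorem and derives it from two lemmas. All lemmas are proved in Appendices~\ref{app:conc} and~\ref{app:analysis}.

\section{Setup and Related Work}\label{sec:setup}

Let $0=\tau^{(0)}<\tau^{(1)}<\dots<\tau^{(\Upsilon_T+1)}=T$. For $0\le k\le\Upsilon_T$, \emph{segment} $k$ consists of the $L_k=\tau^{(k+1)}-\tau^{(k)}$ rounds that follow $\tau^{(k)}$. Rewards lie in $[0,1]$ and are independent across rounds. In segment $k$, those of arm $a$ are i.i.d.\ with mean $\mu_a^{(k)}$. We fix a best arm $k^\star$ of segment $k$ and set
\[
\Delta_a^{(k)}=\mu_{k^\star}^{(k)}-\mu_a^{(k)},\qquad
\Delta^{c,(k)}=\max_a\big|\mu_a^{(k)}-\mu_a^{(k-1)}\big|>0\quad(k\ge1).
\]
If $N_{k,a}$ is the number of pulls of arm $a$ in segment $k$, the regret is $R_T=\sum_{k,a}\Delta_a^{(k)}\bE[N_{k,a}]$. We write $\kl(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$, and $\bar X_n$ for the average of the first $n$ terms of a sequence $X$.

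\subsection{Existing Analyses}

Splitting the regret according to whether all changes are detected on time is the approach of \citet{Cao} and \citet{BKMS}; see also \citet{Liu}. We keep this plan. From \citet{BKMS} we also keep the variational formula \eqref{eq:min}, the union bound over split points and the use of Pinsker's inequality for the delay.

Later work has extended the method. \citet{HV} study a sub-Gaussian GLR test, again through a martingale of \citet{KK}. \citet{Huang} and \citet{Gero} give modular analyses that take the guarantees of the detector and of the stationary algorithm as inputs. To do so, they withhold the forced samples from the stationary algorithm, so their theorems concern different procedures. We know of no earlier proof of Theorem~\ref{thm:main} that avoids the two imported inequalities.

\subsection{Tools and Their Origin}

Besides the Beta integral and Stirling's bound $n!\le e\sqrt n\,(n/e)^n$, we use four textbook facts. Here $X_1,X_2,\dots$ are i.i.d.\ in $[0,1]$ with mean $\mu$.
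\begin{itemize}
\item Pinsker's inequality: $\kl(x,y)\ge2(x-y)^2$.
\item Hoeffding's lemma: $\bE[e^{\lambda(X_1-\mu)}]\le e^{\lambda^2/8}$ for all real $\lambda$.
\item The Chernoff bound at a fixed time $n$: $\bP(n\,\kl(\bar X_n,\mu)\ge x)\le2e^{-x}$ \citep{Hoeffding}.
\item Ville's inequality: a nonnegative supermartingale with $M_0=1$ has $\bP(\sup_nM_n\ge w)\le1/w$ for $w>0$.
\end{itemize}

Several of the devices below are also borrowed. Lemma~\ref{lem:KT} is known: it is the method of mixtures \citep{Robbins} with the mixture of \citet{KT}; see \citet{OJ} for bounded variables. \citet{Maillard} combines a mixture with a union bound for the sub-Gaussian GLR test. \citet{SR} use the same arcsine prior and summable weights as we do, to build a different detector. Our way of combining two tail bounds is Fisher's rule for independent $p$-values, and stochastic domination was applied to sums of $\kl$ terms by \citet{MCP}. Reward stacks and the splitting of kl-UCB at the level $\mu^\star-\eps$ are standard \citep[Chapters~4 and~10]{LS}, as is Kingman's exponential bound on the maximum of a random walk. \citet{AJK} analyze an index policy through a mixture whose cost is added to the index. Here the index is left as it is.

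\section{The Bernoulli GLR Change Point Detector}\label{sec:test}

\subsection{Presentation of the Test}

Given $n$ observations and $1\le s<n$, let $x$, $y$ and $p$ be the averages of the first $s$, the last $n-s$, and all $n$ of them. Define
\begin{equation}\label{eq:min}
Z_{s,n}=s\,\kl(x,p)+(n-s)\,\kl(y,p)=\min_{q\in[0,1]}\big[s\,\kl(x,q)+(n-s)\,\kl(y,q)\big].
\end{equation}
The second equality holds because the bracket equals $Z_{s,n}+n\,\kl(p,q)$.

\begin{definition}
Fix $\delta\in(0,1)$. The Bernoulli GLR test \emph{fires} on $n$ observations if $Z_{s,n}\ge\beta(n)$ for some $s<n$, where
\begin{equation}\label{eq:beta}
\beta(n)=2\,\cT\Big(\tfrac12\ln\big(3n^{3/2}/\delta\big)\Big)+6\ln(1+\ln n).
\end{equation}
\end{definition}

This is the threshold for which \citet{BKMS} prove their theorem. With $h(u)=u-\ln u$ on $[1,\infty)$, the increasing function $\cT$ of \citet{KK} is given by
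\[
\cT(x)=2\tilde h\Big(\frac{h^{-1}(1+x)+\ln(\pi^2/3)}2\Big),\qquad
\tilde h(y)=\begin{cases}e^{1/h^{-1}(y)}\,h^{-1}(y)&\text{if }y\ge h(1/\ln\frac32),\\[2pt]
\frac32\big(y-\ln\ln\frac32\big)&\text{otherwise.}\end{cases}
\]

\subsection{Properties of the Bernoulli GLR}

The next three lemmas are proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:KT}
If $X$ is an i.i.d.\ sequence in $[0,1]$ with mean $\mu$, then for all $w>0$,
\[
\bP\Big(\sup_{n\ge1}\frac{e^{n\,\kl(\bar X_n,\mu)}}{6\sqrt n}\ge w\Big)\le\frac1w .
\]
\end{lemma}

Using Lemma~\ref{lem:KT} on both sides of a split, with a union bound over splits, would need a threshold of about $2\ln n$, which exceeds \eqref{eq:beta} for large $n$. But once the split is fixed, the first sample has a fixed size, so the factor $\sqrt n$ has to be paid only once. This leads to the threshold
\[
\beta_0(n)=\ln\big(24\sqrt n\;z_n(1+\ln z_n)\big),\qquad\text{where } z_n=n(1+\ln n)^2/\delta .
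\]

\begin{lemma}\label{lem:two}
Let $X$ be an i.i.d.\ sequence in $[0,1]$ with mean $\mu$. For each $s\ge1$, let $Y^s$ be an i.i.d.\ sequence in $[0,1]$ with mean $\mu'$, independent of $X_1,\dots,X_s$. With probability at least $1-\delta$,
\begin{equation}\label{eq:two}
s\,\kl(\bar X_s,\mu)+r\,\kl(\bar Y^s_r,\mu')<\beta_0(s+r)\qquad\text{for all }s,r\ge1 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:thr}
For all real $n\ge2$, $\beta(n)\ge\beta_0(n)+2$.
\end{lemma}

Take $Y^s=(X_{s+1},X_{s+2},\dots)$ in Lemma~\ref{lem:two} and $q=\mu$ in \eqref{eq:min}. On the event \eqref{eq:two}, the test then never fires on a prefix of $X$. Moreover, as both thresholds are increasing,\footnote{\citet{BKMS} print the switch point of $\tilde h$ as $h^{-1}(1/\ln\frac32)$. Our proof covers that reading too. The function $\beta$ then increases except for one downward jump of size about $1.81$, and \eqref{eq:sum} survives thanks to the margin $2$ in Lemma~\ref{lem:thr}.}
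\begin{equation}\label{eq:sum}
\beta(n)+\beta_0(n)\le2\beta(N)\qquad\text{for }2\le n\le N .
\end{equation}

\section{The GLR-klUCB Algorithm}\label{sec:algo}

The parameters are $\delta$ and a nondecreasing sequence $(\alpha_j)_{j\ge1}$ in $(0,1)$. Let $\hat\tau^{(0)}=0$ and let $\hat\tau^{(j)}$ be the time of the $j$-th restart. \emph{Episode} $j$ consists of the rounds $\hat\tau^{(j-1)}<t\le\hat\tau^{(j)}$, and its exploration period is $P_j=\lfloor A/\alpha_j\rfloor\ge A$. Round $t$ of episode $j$ proceeds as follows.
\begin{enumerate}
\item If $t\equiv a\pmod{P_j}$ for some $a\in\{1,\dots,A\}$, pull $a$. This is a \emph{forced pull}.
\item Otherwise pull an arm with the largest index
\[
\max\big\{q\in[0,1]:\ n_a\,\kl(\hat\mu_a,q)\le f(t-\hat\tau^{(j-1)})\big\}.
\]
This is an \emph{index pull}. Here $n_a$ and $\hat\mu_a$ are the number and the average of all rewards of arm $a$ seen so far in the episode, and the index is $1$ if $n_a=0$.
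\item Run the test on the rewards of the pulled arm in this episode. If it fires, set $\hat\tau^{(j)}=t$ and discard the observations of all arms.
\end{enumerate}
The exploration function is $f(u)=\ln u+3\ln\ln u$ for $u\ge3$, with $f(u)=f(3)$ for $u<3$. We use only that $f$ is nonnegative and nondecreasing, that $\sum_ue^{-f(u)}<\infty$, and that $f(u)\le\ln u+\cO(\sqrt{\ln u})$. In particular, shifting its argument by one changes nothing.

\section{Regret Analysis}\label{sec:regret}

\subsection{Regret Upper Bounds}

The assumption and the theorem are those of \citet{BKMS}.

\begin{assumption}\label{ass}
Let $d^{(0)}=0$ and, for $1\le k\le\Upsilon_T$,
\[
d^{(k)}=\Big\lceil\frac{4A}{\alpha_k(\Delta^{c,(k)})^2}\,\beta\big(\tfrac32L_{k-1}\big)+\frac A{\alpha_k}\Big\rceil .
\]
For each such $k$, it holds that $L_{k-1}\ge2\max(d^{(k)},d^{(k-1)})$.
\end{assumption}

\begin{theorem}\label{thm:main}
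Under Assumption~\ref{ass}, GLR-klUCB with global restarts has regret
\begin{align*}
R_T\le{}&(A+1)\Upsilon_T\delta T+A\delta T+\alpha_{\Upsilon_T+1}T\\
&+\sum_{k=0}^{\Upsilon_T}\ \sum_{a:\Delta_a^{(k)}>0}\min\bigg\{\Delta_a^{(k)}L_k\ ;\ \Delta_a^{(k)}\bigg[d^{(k)}+\frac{\ln L_k}{\kl(\mu_a^{(k)},\mu_{k^\star}^{(k)})}\bigg]+\cO\big(\sqrt{\ln L_k}\big)\bigg\}.
\end{align*}
Each $\cO(\sqrt{\ln L_k})$ is at most $C\sqrt{1+\ln L_k}$, where $C$ depends only on $\mu_a^{(k)}$ and $\mu_{k^\star}^{(k)}$.
\end{theorem}

The proof applies equally to any nondecreasing threshold $\beta\ge\beta_0$, used both in the test and in Assumption~\ref{ass}. The same estimates give the tuned rate of \citet{BKMS}; see Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
Let $\Upsilon_T\ge1$, $\alpha_k=\alpha_0\sqrt{kA\ln(T)/T}$ and $\delta=T^{-\gamma}$ with $\gamma\in(\frac12,1]$. Under Assumption~\ref{ass},
\[
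R_T=\cO\bigg(\frac{\sqrt{\Upsilon_TAT\ln T}}{\min_k(\Delta^{c,(k)})^2}+A\Upsilon_TT^{1-\gamma}\bigg),
\]
with a constant depending only on $\alpha_0$. The second term is of lower order in $T$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let the algorithm run beyond round $T$ with the distributions of the last segment. This does not affect $R_T$. For each triple $(j,k,a)$, draw in advance an independent infinite \emph{stack} of i.i.d.\ rewards with the law of arm $a$ in segment $k$. A pull of arm $a$ in episode $j$ and segment $k$ returns the first unread entry of stack $(j,k,a)$. The triple is determined by the past, so this construction gives the run its correct law. Two families of stacks matter:
\[
X^{k,a}=\text{stack }(k+1,k,a),\qquad Y^{k,a}=\text{stack }(k,k,a).
\]
When restarts are timely, $Y^{k,a}$ is read between the $k$-th change and its detection, and $X^{k,a}$ in the rest of segment $k$.

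Let $a_k$ be an arm whose mean moves by $\Delta^{c,(k)}$ at the $k$-th change. Define $\cE$ as the event that \eqref{eq:two} holds in each of the following cases:
\begin{itemize}
\item[(E1)] $X=X^{k,a}$ and $Y^s=(X_{s+1},X_{s+2},\dots)$, for $0\le k\le\Upsilon_T$ and $1\le a\le A$;
\item[(E2)] $X=X^{k-1,a_k}$ and $Y^s=Y^{k,a_k}$ for every $s$, for $1\le k\le\Upsilon_T$.
\end{itemize}
Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:bad}
\bP(\cE^c)\le A(\Upsilon_T+1)\delta+\Upsilon_T\delta=(A+1)\Upsilon_T\delta+A\delta .
\end{equation}
Let $I_{k,a}$ be the number of index pulls of arm $a$ that fall in both episode $k+1$ and $(\tau^{(k)},\tau^{(k+1)}]$. The following two lemmas are proved in Appendix~\ref{app:analysis}.

\begin{lemma}\label{lem:restart}
On $\cE$, for all $0\le k\le\Upsilon_T$, we have $\tau^{(k)}\le\hat\tau^{(k)}\le\tau^{(k)}+d^{(k)}$ and $\hat\tau^{(k+1)}>\tau^{(k+1)}$.
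\end{lemma}

\begin{lemma}\label{lem:index}
If $\Delta_a^{(k)}>0$, then $\bE[\ind_\cE I_{k,a}]\le\ln(L_k)/\kl(\mu_a^{(k)},\mu_{k^\star}^{(k)})+\cO(\sqrt{\ln L_k})$.
\end{lemma}

By Lemma~\ref{lem:restart}, on $\cE$ all but at most $d^{(k)}$ rounds of segment $k$ belong to episode $k+1$. In those rounds each arm is forced at most $L_k/P_{k+1}+1$ times. Since also $N_{k,a}\le L_k$,
\begin{equation}\label{eq:count}
\bE[\ind_\cE N_{k,a}]\le\frac{L_k}{P_{k+1}}+\min\big\{L_k\ ;\ d^{(k)}+1+\bE[\ind_\cE I_{k,a}]\big\}.
\end{equation}
Insert this in $R_T\le T\,\bP(\cE^c)+\sum_{k,a}\Delta_a^{(k)}\bE[\ind_\cE N_{k,a}]$. At most $A-1$ arms are suboptimal in a segment, and $\alpha_jP_j>A-\alpha_j>A-1$. So the terms $L_k/P_{k+1}$ contribute at most $\sum_k\alpha_{k+1}L_k\le\alpha_{\Upsilon_T+1}T$. The remaining terms are bounded by \eqref{eq:bad} and Lemma~\ref{lem:index}. \qed

\section{Conclusion}

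The regret bound of GLR-klUCB does not need deviation inequalities of iterated-logarithm precision. The Krichevsky--Trofimov bound serves for both the detector and the index, and it allows the explicit threshold $\beta_0$ in place of \eqref{eq:beta}. We have not treated the variant with local restarts. Like the original analysis, ours requires every change to be detected, and so it still needs Assumption~\ref{ass}.

\appendix

\section{Concentration Inequalities}\label{app:conc}

\subsection{Proof of Lemma~\ref{lem:KT}}

If $\mu\in\{0,1\}$, the divergences vanish and the claim is trivial. Otherwise let $S=n\bar X_n$ and
\[
M_n=\int_0^1\prod_{i=1}^n\Big(\frac q\mu\Big)^{X_i}\Big(\frac{1-q}{1-\mu}\Big)^{1-X_i}\frac{dq}{\pi\sqrt{q(1-q)}}
=\frac{\Gamma(S+\frac12)\,\Gamma(n-S+\frac12)}{\pi\,n!\;\mu^S(1-\mu)^{n-S}} .
\]
By the AM--GM inequality, the $i$-th factor is at most $X_i\frac q\mu+(1-X_i)\frac{1-q}{1-\mu}$, which has mean $1$. So $M$ is a nonnegative supermartingale with $M_0=1$.

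For $x\ge0$, the function $u\mapsto2x\ln u-u^2$ has zero derivative at $\sqrt x$ and second derivative at least $-4$ to the right of it. Hence
\[
\Gamma(x+\tfrac12)=2\int_0^\infty u^{2x}e^{-u^2}du\ \ge\ 2\,(x/e)^x\int_0^\infty e^{-2v^2}dv=\sqrt{\pi/2}\;(x/e)^x .
\]
With Stirling's bound, this gives $M_n\ge e^{n\,\kl(\bar X_n,\mu)}/(2e\sqrt n)$. As $2e<6$, Ville's inequality concludes. \qed

\subsection{Proof of Lemma~\ref{lem:two}}

Fix $s$ and consider the independent variables
\[
V=\tfrac12e^{s\,\kl(\bar X_s,\mu)},\qquad W=\sup_{r\ge1}\frac{e^{r\,\kl(\bar Y^s_r,\mu')}}{6\sqrt r}.
\]
By the Chernoff bound and Lemma~\ref{lem:KT}, they are stochastically dominated by $1/\xi$ and $1/\xi'$, where $\xi,\xi'$ are independent and uniform on $[0,1]$. So for $w\ge1$,
\[
\bP(VW\ge w)\le\bP(\xi\xi'\le1/w)=(1+\ln w)/w .
\]
Put $z=z_{s+1}$ and $y=1+\ln z$. If \eqref{eq:two} fails for this $s$ and some $r$, then $12\sqrt r\,VW\ge e^{\beta_0(s+r)}$, and so $VW\ge2zy$. This has probability at most $(y+\ln(2y))/(2zy)\le1/z$, because $2y\le e^y$. Finally,
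\[
\sum_{s\ge1}\frac1{z_{s+1}}\le\delta\int_1^\infty\frac{dx}{x(1+\ln x)^2}=\delta ,
\]
and a union bound over $s$ concludes. \qed

\subsection{Proof of Lemma~\ref{lem:thr}}

Both branches of $\tilde h$ satisfy $\tilde h(y)\ge y$, and $h^{-1}(y)=y+\ln h^{-1}(y)\ge y+\ln y$. Hence $e^{\cT(v)}\ge3(1+v)e^{1+v}$. Let $x=\ln(3n^{3/2}/\delta)$. Using $(1+x/2)^2\ge1+x$ and $z_n\le n^3/\delta\le e^{2x}$, we get
\[
e^{\beta(n)}\ge9e^2\,(1+x)e^x(1+\ln n)^6,\qquad e^{\beta_0(n)}\le16\,(1+x)e^x(1+\ln n)^2 .
\]
For $n\ge2$ the ratio of the two bounds exceeds $e^2$. \qed

\section{Elements of the Regret Analysis}\label{app:analysis}

\subsection{Proof of Lemma~\ref{lem:restart}}

We argue by induction on the event $\cE$, starting from $\hat\tau^{(0)}=\tau^{(0)}$. Let $1\le k\le\Upsilon_T+1$ and assume $\tau^{(k-1)}\le\hat\tau^{(k-1)}\le\tau^{(k-1)}+d^{(k-1)}$.

\paragraph{No false alarm} Up to round $\tau^{(k)}$, episode $k$ sees only prefixes of the stacks $X^{k-1,a}$. By (E1), the test does not fire on these. Thus $\hat\tau^{(k)}>\tau^{(k)}$.

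\paragraph{No late detection} Let $k\le\Upsilon_T$, and write $d=d^{(k)}$, $\Delta=\Delta^{c,(k)}$ and $b=\beta(\frac32L_{k-1})$. Suppose that $\hat\tau^{(k)}>\tau^{(k)}+d$. By Assumption~\ref{ass}, episode $k$ then contains the last $d$ rounds of segment $k-1$ and the first $d$ rounds of segment $k$ (recall that the last segment has been extended).

Let $s$ be the number of pulls of $a_k$ in episode $k$ up to round $\tau^{(k)}$, and $r$ the number in the next $d$ rounds. Then $s+r\le L_{k-1}+d\le\frac32L_{k-1}$, and the forced pulls ensure that
\[
m:=\min(s,r)\ge\lfloor d/P_k\rfloor>\alpha_kd/A-1\ge4b/\Delta^2 .
\]
The rewards in question are the first $s$ entries of $X^{k-1,a_k}$ and the first $r$ entries of $Y^{k,a_k}$. Call their averages $x$ and $y$, their true means $\mu$ and $\mu'$, and their pooled average $p$. The test did not fire at the last of these pulls, so $Z_{s,s+r}<\beta(s+r)$. Add this to (E2), and apply \eqref{eq:sum}, Pinsker's inequality and the Cauchy--Schwarz inequality:
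\begin{align*}
2b&>s\,\kl(x,\mu)+s\,\kl(x,p)+r\,\kl(y,p)+r\,\kl(y,\mu')\\
&\ge2m\big[(\mu-x)^2+(x-p)^2+(p-y)^2+(y-\mu')^2\big]\ \ge\ m\Delta^2/2\ >\ 2b .
\end{align*}
This contradiction shows that $\hat\tau^{(k)}\le\tau^{(k)}+d$. \qed

\subsection{Proof of Lemma~\ref{lem:index}}\label{app:index}

Write $L=L_k$, and let $\mu<\mu^\star$ be the means of the stacks $X=X^{k,a}$ and $X^\star=X^{k,k^\star}$. Let $U(s,u)$ and $U^\star(s,u)$ be the indices computed from their first $s$ entries at level $f(u)$. On $\cE$, episode $k+1$ starts after round $\tau^{(k)}$. So a pull counted by $I_{k,a}$, made in the $u$-th round of that episode after $s$ pulls of $a$, has $u\le L$ and $U(s,L)\ge U(s,u)\ge U^\star(s',u)$ for some $s'$. Different pulls have different values of $u$ and different values of $s$. Therefore, for any $\nu$,
\begin{equation}\label{eq:split}
\ind_\cE I_{k,a}\le\underbrace{\#\{u\ge1:\ U^\star(s,u)<\nu\text{ for some }s\}}_{H_1}+\underbrace{\#\{s\ge0:\ U(s,L)\ge\nu\}}_{H_2}.
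\end{equation}
The right-hand side depends on the two stacks only.

If $\mu^\star=1$, take $\nu=1$. Then $H_1=0$, and $U(s,L)=1$ requires $X_1=\dots=X_s=1$. So $\bE[H_2]\le\sum_{s\ge0}\mu^s=1/(1-\mu)$, which suffices. From now on let $\mu^\star<1$ and $\nu=\mu^\star-\eps$, where $0<\eps<\mu^\star-\mu$.

\paragraph{Upper bound on $H_1$} If $U^\star(s,u)<\nu$, then $s\ge1$, $\bar X^\star_s<\nu$ and $s\,\kl(\bar X^\star_s,\nu)>f(u)$. The function $x\mapsto\kl(x,\mu^\star)-\kl(x,\nu)$ is affine and decreasing, so for $x\le\nu$ it is at least $\kl(\nu,\mu^\star)\ge2\eps^2$. Consequently
\[
e^{s\,\kl(\bar X^\star_s,\mu^\star)}\ge e^{f(u)}(1+2s\eps^2)\ge2\eps\sqrt s\;e^{f(u)} .
\]
By Lemma~\ref{lem:KT}, this holds for some $s$ with probability at most $3e^{-f(u)}/\eps$. Thus
\begin{equation}\label{eq:H1}
\bE[H_1]\le\frac3\eps\sum_{u\ge1}e^{-f(u)}=\cO(1/\eps).
\end{equation}

\paragraph{Upper bound on $H_2$} Let $D=\sup_{s\ge0}\sum_{i\le s}(X_i-\mu-\eps)\ge0$. By Hoeffding's lemma, the process $\exp\big(8\eps\sum_{i\le s}(X_i-\mu-\eps)\big)$ is a supermartingale. Ville's inequality gives $\bP(D\ge x)\le e^{-8\eps x}$, so $\bE[D]\le1/(8\eps)$.

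The function $g(x)=\kl(\min(x,\nu),\nu)$ is convex. If $\mu>0$, its slope at $\mu$ lies in $[-c,0]$, where $c=\ln\frac{\mu^\star(1-\mu)}{\mu(1-\mu^\star)}$. Hence $g(\bar X_s)\ge\kl(\mu,\nu)-c\,(\bar X_s-\mu)_+$. If $\mu=0$, the same holds with $c=0$, since $\bar X_s=0$. So every $s\ge1$ with $U(s,L)\ge\nu$ satisfies
\[
f(L)\ge s\,g(\bar X_s)\ge s\big(\kl(\mu,\nu)-c\eps\big)-cD .
\]
As $\kl(\mu,\cdot)$ is smooth near $\mu^\star$, we have $\kl(\mu,\nu)-c\eps=\kl(\mu,\mu^\star)-\cO(\eps)$. There is therefore $\eps_0>0$ such that, for all $\eps\le\eps_0$,
\begin{equation}\label{eq:H2}
\bE[H_2]\le1+\Big(f(L)+\frac c{8\eps}\Big)\Big(\frac1{\kl(\mu,\mu^\star)}+\cO(\eps)\Big),
\end{equation}
where $\eps_0$ and the implied constant depend only on $\mu$ and $\mu^\star$. Taking $\eps=\eps_0/\sqrt{1+\ln L}$ in \eqref{eq:H1} and \eqref{eq:H2} proves the lemma. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

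We first bound \eqref{eq:split} with absolute constants. Take $\eps=\Delta_a^{(k)}/3$ and $\nu=\mu^\star-\eps$. The bound \eqref{eq:H1} still applies, and it is trivial if $\mu^\star=1$. By Pinsker's inequality, $U(s,L)\ge\nu$ with $s\ge1$ implies $\eps\le D/s+\sqrt{f(L)/(2s)}$, and so $s\le2D/\eps+2f(L)/\eps^2$. It follows that $\bE[\ind_\cE I_{k,a}]\le C\ln(T)/(\Delta_a^{(k)})^2$ for an absolute constant $C$.

Now count pulls as in Section~\ref{sec:proof}, but charge each delay once rather than once per arm. Index pulls with gap at most $\eta$ cost at most $\eta T$ in total. For every $\eta>0$, we obtain
\[
R_T\le T\,\bP(\cE^c)+\alpha_{\Upsilon_T+1}T+\sum_{k=0}^{\Upsilon_T}\big(d^{(k)}+A\big)+\eta T+\frac{CA(\Upsilon_T+1)\ln T}\eta .
\]
Choose $\eta=\sqrt{A\Upsilon_T\ln(T)/T}$. The claim follows from \eqref{eq:bad} and the estimates $\beta(\frac32T)=\cO(\ln T)$, $\sum_{k=1}^{\Upsilon_T}k^{-1/2}\le2\sqrt{\Upsilon_T}$, and $A\le d^{(k)}$ for $k\ge1$. \qed

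\end{document}
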